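# Convolutional Rectifier Networks Beyond the Matricization Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Shashua showed that, on inputs made of $N$ patches drawn from $M$ templates, a shallow ConvNet with ReLU activation and max pooling may need about $M^{N/2}$ channels to replicate a deep one, while $2M^N$ channels always suffice. Their tool, matricization rank, never exceeds $M^{N/2}$. We study the range between these bounds, for exact realization on the template grid, with unshared real weights and an invertible representation matrix.

We prove that every function is realized with $89M^{N-1}/N$ shallow channels, and that almost every deep convolutional arithmetic circuit, of any width, needs $M^{N-1}/N$. The same lower bound holds with high probability for a Gaussian random rectifier network of polynomial width, if the representation is well conditioned and $\lceil4N\ln M\rceil$ layers without pooling are appended.

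For the original rectifier network with $\log_2N$ layers, we construct examples of polynomial width that exceed $M^{N/2}$ by a factor $N^{\Omega(\log N)}$ when $M$ is fixed. In contrast, $M^{N/2+o(1)}$ channels suffice for that network when $N$ and the width are fixed, the representation is one-hot, and the weights are polynomially bounded integers.

## 1 Introduction

Depth efficiency is measured by the size a shallow network needs in order to replicate a small deep one. Cohen and Shashua [1] studied this size for *convolutional rectifier networks*, which have ReLU activation and max pooling. They compared these with *convolutional arithmetic circuits*, which have linear activation and product pooling. A network is represented by its *grid tensor*, the table of its outputs on the $M^N$ inputs assembled from $M$ templates.

Let $Z(\mathcal A)$ be the least number of channels with which a shallow rectifier network realizes a grid tensor $\mathcal A$. Claim 4 of [1] gives $Z(\mathcal A)\le2M^N$. Claims 9 and 11 there give
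$$Z(\mathcal A)\ \ge\ \frac{2}{MN}\min\{r,M\}^{N/2}\tag{1}$$
for some deep rectifier networks, and for almost all deep arithmetic circuits, with $r$ channels in the first hidden layer. The upper bound is roughly the square of the lower bound. A better estimate of matricization rank cannot close this gap, since one side of any matricization has size at most $M^{N/2}$.

We prove the following, for unshared weights and an invertible representation matrix $F$.

- **The largest possible cost is $\Theta(M^{N-1}/N)$.** Every tensor has $Z\le89M^{N-1}/N$ (claim 2). Almost every deep arithmetic circuit, even of width one, has $Z\ge M^{N-1}/N$ (claim 3). This determines claims 4 and 11 of [1] up to an absolute constant.
- **Random rectifier networks attain this cost, given more layers.** Append $\lceil4N\ln M\rceil$ layers without pooling, take a sufficiently large width polynomial in $N$, $\log M$ and the condition number of $F$, and draw Gaussian weights. With high probability the network is as hard to replicate as any function on the grid, up to a factor of 89 (claim 6).
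- **The rectifier network of [1] already passes $M^{N/2}$.** With $\log_2N$ layers and width $M+2$ it can force $Z\ge M^{(N+\log_2N)/2}/(MN)$. For fixed $M$ and width $O(N^2)$ it can force $Z\ge M^{N/2}N^{\Omega(\log N)}$ (claim 4).
- **Narrow networks of low precision obey the exponent $N/2$.** For the same architecture with $N$ and the width fixed, $F$ the identity, and polynomially bounded integer weights, $Z\le M^{N/2+o(1)}$ as $M\to\infty$ (claim 5).

We do not determine the largest cost of a rectifier network with $\log_2N$ layers and polynomial width. As in [1], our lower bounds concern exact realization and arbitrarily good approximation, and say nothing about a fixed accuracy.

Sec. 2 reviews earlier work and sec. 3 defines the networks. Sec. 4 contains the statements and proofs, and sec. 5 concludes.

## 2 Related Work

The analysis of ConvNets through matricization rank began with Cohen, Sharir and Shashua [2] and was extended to rectifiers in [1]. Khrulkov, Hrinchuk and Oseledets [3] proved the analogue of eq. 1 for rectifier recurrent networks. To our knowledge, eq. 1 is the strongest bound previously stated for replicating these networks on the grid with a shallow rectifier ConvNet.

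Dimension over $\mathbb Q$ is an established source of lower bounds. Shoup and Smolensky [4] used it for linear circuits, and Lovitz and Steffan [5] used it to exhibit product states of maximal stabilizer rank. Closest to our work, Krishnan and Mossel [6] construct a ReLU network of constant width and depth $n+1$ whose values on $\{0,1\}^n$ are independent over $\mathbb Q$. They deduce that an exact realization of width $w$ and depth $d$ has $w^d=\Omega(2^n)$.

Our claim 3 is a direct adaptation of this idea, and claim 2 shows that the resulting bound is tight. Claim 6 establishes independence for random networks instead of a designed one. At logarithmic depth and polynomial width the values span a space of only quasi-polynomial dimension, so the idea alone falls far short of eq. 1. Claim 4 combines it with matricization to exceed both methods.

We borrow three further ingredients. The recursion in claim 2 is that of Cooper, Ellis and Kahng [7], as applied to insertion covering codes by Lenz et al. [8]; the new step is the passage from max pooling to insertions. Claim 5 decomposes threshold conditions into equations, an idea from circuit complexity (see Hansen and Podolskii [9]). Claim 6 needs random layers to keep inputs apart, and statements of this kind appear in Allen-Zhu, Li and Song [10]. We prove the versions we use.

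## 3 From Networks to Tensors

Throughout, $M\ge2$ and $N=2^L\ge2$. An input is a grid point $\mathbf d=(d_1,\dots,d_N)\in[M]^N$. The representation layer maps template $d$ to row $f_d$ of an invertible matrix $F\in\mathbb R^{M\times M}$.

The **deep network** sets $\phi_{0,j}=f_{d_j}$ and computes, for $l\in[L]$ and $j\in[N/2^l]$,
$$\phi_{l,j}=g\big(W_{l,2j-1}\phi_{l-1,2j-1},\ W_{l,2j}\phi_{l-1,2j}\big)\in\mathbb R^{r_l},$$
where $g$ acts entrywise. Its grid tensor is $\mathcal A_{\mathbf d}=\langle a,\phi_{L,1}\rangle$ and its width is $\max_lr_l$. We view the pairs $(l,j)$ as nodes of a binary tree. The choice $g(x,y)=xy$ gives an arithmetic circuit, and $g(x,y)=\max\{x,y,0\}$ gives a rectifier network. This is the generalized HT decomposition of [1], with layers numbered from 1.

The **shallow rectifier network** with $Z$ channels has grid tensor
$$\mathcal A_{\mathbf d}=\sum_{z=1}^Za_z\max\{u_{z,1}(d_1),\dots,u_{z,N}(d_N),0\}.\tag{2}$$
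This is the generalized CP decomposition of [1]. Any representation functions lead to this form, and an invertible representation matrix allows arbitrary $u_{z,i}:[M]\to\mathbb R$. Thus $Z(\mathcal A)$ is the least $Z$ for which eq. 2 can hold.

Only in claim 6 do we use the **extended network**. It follows the deep rectifier network with $T$ layers without pooling:
$$\psi_0=\phi_{L,1},\qquad\psi_t=\max\{W^{(t)}\psi_{t-1},0\},\qquad\mathcal A_{\mathbf d}=\langle a,\psi_T\rangle.$$

## 4 Capacity Analysis

### 4.1 Preliminaries

We write $x_+=\max\{x,0\}$ and $\hat v=v/\|v\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We use three standard facts.

First, a nonzero real polynomial vanishes on a set of measure zero. Consequently, random variables with a joint density are almost surely algebraically independent over any fixed countable subfield of $\mathbb R$.

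Second, by Bernstein's inequality, an average of $r$ independent variables with sub-exponential norms $O(1)$ is within $\eta\in(0,1)$ of its mean, except with probability $2e^{-c\eta^2r}$.

Third, if $w$ is a standard Gaussian vector and $u,v$ are unit vectors at angle $\alpha$, then by [11],
$$2\,\mathbb E\,\langle w,u\rangle_+\langle w,v\rangle_+=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{\pi}.\tag{3}$$

### 4.2 Matricization over the Rationals

For nonempty $I\subseteq[N]$, arrange $\mathcal A$ as a matrix with rows indexed by $(d_i)_{i\in I}$ and columns indexed by the other coordinates. Let $\rho_I(\mathcal A)$ be the dimension of the span of the rows **over $\mathbb Q$**. This is at least the ordinary rank, and it may exceed the number of columns. In particular, $\rho_{[N]}(\mathcal A)=M^N$ exactly when the entries are independent over $\mathbb Q$.

**Claim 1.** *For every $\mathcal A$ and nonempty $I$, we have $Z(\mathcal A)\ge\rho_I(\mathcal A)/(M|I|)$.*

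*Proof.* A row of the $z$th summand in eq. 2 is determined by the number $\max_{i\in I}u_{z,i}(d_i)$. As observed in [1], this number takes at most $M|I|$ values. Hence every row of $\mathcal A$ is a sum of vectors from one list of at most $ZM|I|$ vectors. ∎

### 4.3 Universality

**Claim 2.** *Every tensor $\mathcal A$ on $[M]^N$ satisfies $Z(\mathcal A)\le89M^{N-1}/N$.*

*Proof.* A *box* is a product $B=B_1\times\dots\times B_n$ of nonempty subsets of $[M]$, and a *chain* is a nested family of boxes. Let $\chi(n)$ be the least number of chains whose boxes have indicators spanning $\mathbb R^{[M]^n}$.

*From chains to channels.* Take a chain $B^1\subset\dots\subset B^k$ in $[M]^N$ and coefficients $b_t\ge0$. Put $u_i(d)=\sum_tb_t\mathbb 1[d\notin B^t_i]$. Each set $\{t:d_i\notin B_i^t\}$ is an initial segment of $[k]$, and the longest of them is $\{t:\mathbf d\notin B^t\}$. Therefore
$$\max_iu_i(d_i)=\sum_tb_t-\sum_tb_t\mathbb 1_{B^t}(\mathbf d).$$
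Separating positive and negative coefficients, two channels realize any linear combination along a chain, up to an additive constant. One more channel corrects all the constants, so
$$Z(\mathcal A)\le2\chi(N)+1.$$
Since $M^{N-1}/N\ge1$, it suffices to prove $\chi(n)\le44M^{n-1}/n$ for powers of two $n$.

*From words to chains.* Identify $[M]$ with $\mathbb Z_M$, and let $[a,b]=\{a,a+1,\dots,b\}$ denote a cyclic interval. For a word $w\in\mathbb Z_M^n$, set $w_0=0$ and let $\Delta_i(w)\in\{0,\dots,M-1\}$ be the residue of $w_i-w_{i-1}$. Order words lexicographically by $(\Delta_1,\dots,\Delta_n)$, and call the largest word in a box its *leader*.

For $q\in\mathbb Z_M^{n-1}$, with $q_0=0$, consider the boxes
$$[q_0,q_1]\times\dots\times[q_{i-2},q_{i-1}]\times[q_{i-1},a]\times\{q_i\}\times\dots\times\{q_{n-1}\},\tag{4}$$
where $i\in[n-1]$ and $a\in[q_{i-1},q_i]$. For fixed $i$ they grow as $a$ advances, and the last box for $i$ is the first box for $i+1$. They therefore form a chain $\mathcal C_q$. Maximizing $\Delta_1,\Delta_2,\dots$ in turn shows that the leader of the box in eq. 4 is
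$$(q_1,\dots,q_{i-1},a,q_i,\dots,q_{n-1}),$$
which is $q$ with one symbol inserted.

Let $n$ be even. Call an odd position $i$ *good* for $w$ if $\Delta_{i+1}\ge1$ and $\Delta_i+\Delta_{i+1}\le M-1$. In that case $w_i\in[w_{i-1},w_{i+1}]$, so $w$ is a leader in $\mathcal C_q$, where $q$ is $w$ with position $i$ deleted. Two good positions $i<j$ give different words $q$, since the $i$th symbols of these words are $w_{i+1}\ne w_i$.

For uniform $w$ the $\Delta_i$ are independent and uniform. Hence the $n/2$ odd positions are good independently, each with probability $(M-1)/(2M)\ge1/4$.

*Recursion.* Fixing $n-1$ coordinates and letting the last side grow gives $\chi(n)\le M^{n-1}$. This settles $n\le16$.

Suppose the desired bound holds for some $n\ge16$. Include each $q$ in a set $Q$ independently with probability $p=16/n$. Let $U$ be the set of words that are not leaders in any $\mathcal C_q$ with $q\in Q$. Then
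$$\mathbb E|Q|=16M^{n-1}/n,\qquad\mathbb E|U|\le M^n(1-p/4)^{n/2}\le e^{-2}M^n.$$
Among the boxes of these chains and the singletons from $U$, every word occurs as a leader. By triangularity, their indicators span $\mathbb R^{[M]^n}$.

In length $2n$, take the chains $\{B\times\{w'\}:B\in\mathcal C_q\}$ for all $q\in Q$ and $w'\in[M]^n$. For each $w\in U$, take also the products of $\{w\}$ with the chains of an optimal family for length $n$. Together these span $\mathbb R^{[M]^{2n}}$. Taking expectations,
$$\chi(2n)\le M^n\,\mathbb E|Q|+\chi(n)\,\mathbb E|U|\le(16+44e^{-2})\frac{M^{2n-1}}n\le44\frac{M^{2n-1}}{2n}.\qquad∎$$

### 4.4 Depth Efficiency

Arithmetic circuits show that claim 2 is optimal up to its constant.

**Claim 3.** *Fix any widths $r_1,\dots,r_L\ge1$. For all weights outside a set of measure zero, the grid tensor of the deep arithmetic circuit satisfies $Z(\mathcal A)\ge M^{N-1}/N$.*

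*Proof.* Since $F$ is invertible, the circuit realizes the indicator of any grid point with one channel per node. So for each nonzero rational tensor $q$, the sum $\sum_{\mathbf d}q_{\mathbf d}\mathcal A_{\mathbf d}$ is a nonzero polynomial in the weights. There are countably many $q$, so the entries are independent over $\mathbb Q$ almost everywhere. Apply claim 1 with $I=[N]$. ∎

For rectifier networks of depth $L$, we choose $I$ between half of the modes and all of them.

**Claim 4.** *Let $k\le N/2$ be a power of two, $R=M^k$ and $\lambda=\log_2(N/k)$. There is a deep rectifier network with $L$ layers and width at most $R+2$ whose grid tensor satisfies*
$$Z(\mathcal A)\ \ge\ \frac{M^{N/2}R^{\lambda/2}}{MN}.$$

Taking $k=1$ gives $M^{(N+\log_2N)/2}/(MN)$ at width $M+2$. For fixed $M$ and large $N$, take the least $k$ with $M^k\ge N$. Then $R\le N^2$ and the bound is at least $M^{N/2}N^{(1/2-o(1))\log_2N}$.

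*Proof.* We build a tensor whose entries are polynomials in algebraically independent weights. Their highest-degree parts will form disjoint copies of a triangular matrix, one for each monomial.

*Blocks.* Divide the patches into $n=2^\lambda$ consecutive blocks of length $k$, with contents $e_1,\dots,e_n\in[R]$. In the first $\log_2k$ layers, give each node one channel for each possible content $\gamma$ of its patches, computing $\mathbb 1[\text{content}\ne\gamma]$. This is the maximum of two such indicators for its children. These indicators span all functions of the content. Hence any function of $e_j$ is a linear function of the node for block $j$. For $k=1$, the same follows from the invertibility of $F$.

Renumber the remaining layers $1,\dots,\lambda$. A channel can *forward* any nonnegative linear function of one child, by using zero weights on the other child.

Define the *selectors* $p_0=e_1$ and $p_l=e_{2^{l-1}+1}$ for $l\in[\lambda]$. Among the other blocks choose two disjoint groups of $m=\lfloor(n-\lambda-1)/2\rfloor$ blocks each. Read their contents as the base-$R$ digits of integers $x,y\in\{0,\dots,R^m-1\}$.

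We have $x-y=\sum_jb_j(e_j)$ for integer-valued functions $b_j$. Put $\xi_j=K+b_j$ for $j\le n/2$ and $\xi_j=K-b_j$ otherwise, where the integer $K$ makes every $\xi_j$ nonnegative. The sums $S$ and $S'$ of the $\xi_j(e_j)$ over the left and right halves satisfy $S-S'=x-y$.

*Layers below the top.* Each node uses two channels to forward the sum of the $\xi_j$ over each of its children. Each node other than the leftmost in its layer uses $R$ more channels to forward the indicators $\mathbb 1[e_j\ne\gamma]$ of its first block. Thus the leftmost node of layer $l$ can read $p_l$ from its right child.

Choose positive numbers $\theta_{l,\gamma}$, for $0\le l\le\lambda$ and $\gamma\in[R]$, that are algebraically independent over $\mathbb Q$. Put $h_0=\theta_{0,p_0}$. For $1\le l<\lambda$, take an integer $H_l$ exceeding all values of $h_{l-1}$. The remaining $R$ channels of the leftmost node compute $\max\{h_{l-1},H_l\mathbb 1[p_l\ne\gamma]\}$. Their combination with coefficients $\theta_{l,\gamma}$ is
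$$h_l=\theta_{l,p_l}h_{l-1}+H_l\sum_{\gamma\ne p_l}\theta_{l,\gamma}.$$
By induction, on each input $h_l$ is positive, and is an integer polynomial in the $\theta$'s whose highest-degree part is $\theta_{0,p_0}\cdots\theta_{l,p_l}$.

*Top layer.* Take integers $H>\max h_{\lambda-1}$ and $H'>\max(h_{\lambda-1}+HS)$, with maxima over the grid. Let the output be
$$\mathcal A_{\mathbf d}=\sum_{\gamma\in[R]}\theta_{\lambda,\gamma}\max\big\{h_{\lambda-1}+HS,\ HS'+H'\mathbb 1[p_\lambda\ne\gamma]\big\}.$$
The first argument of the maximum is the larger exactly when $\gamma=p_\lambda$ and $x\ge y$. In all other cases the maximum is an integer. So the part of $\mathcal A_{\mathbf d}$ of degree $\lambda+1\ge2$ is
$$\mathbb 1[x\ge y]\ \theta_{0,p_0}\cdots\theta_{\lambda,p_\lambda}.$$

*Independence of rows.* Let $I$ consist of the patches in the selectors and in the digits of $x$. Rows are then indexed by pairs $(\mathbf p,x)$. Suppose a rational combination of the rows, with coefficients $q_{\mathbf p,x}$, vanishes. Extracting the monomial $\theta_{0,p_0}\cdots\theta_{\lambda,p_\lambda}$ gives $\sum_{x\ge y}q_{\mathbf p,x}=0$ for every $\mathbf p$ and $y$. Hence $q=0$, and
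$$\rho_I(\mathcal A)=R^{\lambda+1+m}\ge R^{(n+\lambda)/2}=M^{N/2}R^{\lambda/2}.$$
Claim 1 completes the proof. ∎

This is close to the most that claim 1 can give at depth $L$. At width $r$, every entry is a sum of numbers from a list of at most $P=NMr^L$ products, one for each choice of a patch, a template and a channel in every layer. Therefore
$$\rho_I\le\min\{M^{|I|},PM^{N-|I|}\}\le\sqrt{MN}\,M^{N/2}r^{L/2}.\tag{5}$$

The recursion for $h_l$ can also be run over the $N$ patches one at a time. It is then a rectifier recurrent network in the sense of [3], with a one-dimensional state and $M$ gates per step. Its entries have distinct highest-degree monomials, so it needs $M^{N-1}/N$ shallow channels. Thus the exponent in the expressivity theorem of [3] also doubles, and claim 2 shows that the new bound is tight.

#### 4.4.1 Narrow Networks with Integer Weights

Claim 4 uses both growing width and real weights. When both are removed, the exponent $N/2$ becomes an upper bound.

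**Claim 5.** *Fix $N$, $r$ and $b$, and let $F$ be the identity. Every deep rectifier network with $L$ layers, width at most $r$, and integer weights of absolute value at most $M^b$ satisfies*
$$Z(\mathcal A)\le M^{N/2}\exp\big(O(\sqrt{\log M})\big).$$
*Implied constants, here and in the proof, depend only on $N,r,b$.*

*Proof.* Call $s(\mathbf d)=\sum_js_j(d_j)$ a *small sum* if the $s_j$ take integer values of size $M^{O(1)}$.

There are $O(1)$ ways to prescribe, for every gate, which of its three arguments it returns. Under each prescription, all arguments and the output are small sums. Collect all differences of two arguments of a gate, in both orders, under all prescriptions. This gives $O(1)$ small sums. Knowing which of them are positive determines a correct prescription, layer by layer, and hence determines the output as a small sum.

*From inequalities to equations.* For a small sum $s$, let $s^{(t)}=\sum_j\lfloor s_j/2^t\rfloor$. Then $s^{(0)}=s$ and
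$$2s^{(t+1)}\le s^{(t)}\le2s^{(t+1)}+N.$$
For all $t$ beyond some $O(\log M)$, we have $s^{(t)}\in[-N,0]$. If $s^{(t)}$ leaves this interval as $t$ decreases, it stays outside on the same side.

Let $\tau$ be the largest $t$ with $s^{(t)}\notin[-N,0]$, or $0$ if there is none. The triple $(\tau,s^{(\tau+1)},s^{(\tau)})$ takes $O(\log M)$ values and determines whether $s>0$. Each of its level sets is defined by two equations, which fix $s^{(t+1)}$ and $s^{(t)}$ for one $t$.

Intersecting these partitions divides the grid into $(\log M)^{O(1)}$ cells. Each cell is defined by fixing the values of $O(1)$ small sums, and the output is a small sum on each cell.

*From integers to a finite field.* Shift the summands in each equation to be nonnegative, and write them in base $\beta=\lceil e^{\sqrt{\log M}}\rceil$. There are $O(\sqrt{\log M})$ digits. Subdivide each cell according to the carries in these additions, each of which lies in $\{0,\dots,N-1\}$. This leaves $e^{O(\sqrt{\log M})}$ cells in total.

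With the carries fixed, an equation is equivalent to one equation per digit, with both sides in $[0,N\beta)$. These may be read modulo a prime $p\in[N\beta,2N\beta]$. Every cell therefore has the form
$$E=\Big\{\mathbf d:\sum_j\eta_j(d_j)=0\Big\},$$
where the $\eta_j$ take values in a vector space over $\mathbb F_p$.

*Hashing.* Choose $m$ with $M^{N/2}\le p^m<pM^{N/2}$. For a uniformly random linear map $\Lambda$ into $\mathbb F_p^m$, the set $E'=\{\mathbf d:\sum_j\Lambda\eta_j(d_j)=0\}$ contains $E$. It contains each other point with probability $p^{-m}$, so we may fix $\Lambda$ with $|E'\setminus E|\le M^{N/2}$. For $\omega=e^{2\pi i/p}$,
$$\mathbb 1_{E'}(\mathbf d)=p^{-m}\sum_{\xi\in\mathbb F_p^m}\ \prod_j\omega^{\langle\xi,\Lambda\eta_j(d_j)\rangle}.$$
Each product is constant on the parts of a partition of the grid into at most $p^N$ boxes. Take real parts and subtract the singletons of $E'\setminus E$. This writes $\mathbb 1_E$ as a real combination of at most $p^{m+N}+M^{N/2}$ box indicators.

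It follows that $\mathcal A$ is a sum of $M^{N/2}e^{O(\sqrt{\log M})}$ tensors of the form $v(d_j)\mathbb 1_B(\mathbf d)$. Each lies in the span of one chain, obtained by growing the $j$th side of $B$ one element at a time. The first step in the proof of claim 2 converts these chains to channels. ∎

For $r\ge2$ and $b\ge N+1$, this is tight up to a factor $M^{1+o(1)}$. Let the odd and even patches encode $x$ and $y$, and forward $S$ and $S'$ as in claim 4, adding $1$ to $\xi_1$. Two top channels then compute
$$\max\{S+1,S'\}-S'=(x-y+1)_+.$$
This matrix is triangular with unit diagonal, so claim 1 gives $Z\ge2M^{N/2}/(MN)$ at width two.

#### 4.4.2 Approximation

Every lower bound obtained from claim 1 also excludes arbitrarily good approximation. In that proof, fix the assignment of one of $M|I|$ labels to each row of each summand, and let the vectors attached to the labels vary freely. The resulting tensors form a linear subspace on which $\rho_I\le ZM|I|$. There are finitely many assignments, so the union of these subspaces is closed. It contains all tensors with $Z$ channels, and a tensor with larger $\rho_I$ is at positive distance from it.

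The bounds therefore persist under small perturbations of the deep network, and rational weights attain them too. We give no estimate of this distance or of the precision required.

#### 4.4.3 On the Incidence of Maximal Depth Efficiency

By eq. 5, a network of polynomial width needs more layers before all its entries can be independent. We now show that with enough layers, independence is typical.

**Claim 6.** *Let $\kappa$ be the condition number of $F$. Consider the extended network with $T\ge4N\ln M$ additional layers, $r$ channels in every hidden layer, and independent standard Gaussian weights. With probability at least*
$$1-C\kappa N^6TM^{2N}\exp\Big(-\frac{cr}{\kappa N^5+T^2}\Big),$$
*its $M^N$ outputs are independent over $\mathbb Q$, and consequently*
$$M^{N-1}/N\le Z(\mathcal A)\le89M^{N-1}/N.$$

*Proof.* We show that distinct inputs keep distinct directions, and use this to find for each input a path of channels that only it activates.

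Rescaling $F$ or a layer by a positive number only rescales $\mathcal A$. We may therefore assume that $\|F\|=1$, that the first $L$ layers have weights of variance $1/r$, and that the additional layers have weights of variance $2/r$.

*Step 1: the pooling layers.* Given a vector $u$, a fresh weight matrix satisfies $\|Wu\|^2\le2\|u\|^2$ except with probability $e^{-cr}$. If this holds at every node for every input, then $\|\phi_{l,j}\|^2\le4^l$. In particular $\|\psi_0(\mathbf d)\|\le N$.

The identities $x_+=\min\{g(x,y),g(x,-y)\}$ and $x=x_+-(-x)_+$ imply
$$\max_{\sigma,\sigma'\in\{\pm1\}}|g(\sigma x,\sigma'y)-g(\sigma x',\sigma'y')|\ge|x-x'|/2.\tag{6}$$

Fix $\mathbf d\ne\mathbf d'$ and $s\in[0,1]$. At each node consider $D=\|\phi(\mathbf d)-s\phi(\mathbf d')\|$. At a patch where the inputs differ, $D\ge1/\kappa$.

Condition on the layers below a node, and suppose one of its children has distance $D$. By homogeneity, each coordinate of the difference at the node has the form $g(x,y)-g(x',y')$, where $x-x'$ is centered Gaussian with variance $D^2/r$. With probability at least $1/2$, we have $|x-x'|\ge D/(2\sqrt r)$. The four expressions in eq. 6 have the same distribution, since the two weight rows are independent and symmetric. So the coordinate has absolute value at least $D/(4\sqrt r)$ with probability at least $1/8$.

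The coordinates are independent. Except with probability $e^{-cr}$, at least $r/16$ of them are this large, and the node has distance at least $D/16$. Following the path from the differing patch to the root gives
$$\|\psi_0(\mathbf d)-s\psi_0(\mathbf d')\|\ge1/(\kappa N^4).$$

Take a union bound over all ordered pairs of inputs and over a net of values $s$ with spacing at most $1/(2\kappa N^5)$. Together with the norm bound, this gives distance at least $1/(2\kappa N^4)$ for all $s\in[0,1]$. The choice $s=0$ shows that every $\psi_0(\mathbf d)$ is nonzero. Choosing $s$ as the ratio of the smaller norm to the larger gives
$$\|\hat\psi_0(\mathbf d)-\hat\psi_0(\mathbf d')\|\ge1/(2\kappa N^5).$$
This step fails with probability at most $C\kappa N^6M^{2N}e^{-cr}$.

*Step 2: the additional layers.* For a pair of inputs, let $\delta_t=\|\hat\psi_t(\mathbf d)-\hat\psi_t(\mathbf d')\|$. Apply lemma 1 below with $\varepsilon=1/(2T)$ to every pair and layer, conditioning on the earlier layers. Except with probability $CTM^{2N}e^{-cr/T^2}$, all vectors are nonzero and $\delta_t^{-1}\le(\delta_{t-1}^{-1}+1)/(1-\varepsilon)$ throughout. Since $(1-\varepsilon)^{-T}\le2$, all these distances are at least
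$$\delta:=1/(4\kappa N^5+2T).$$

*Step 3: private paths.* A channel is *active* on an input if its value there is positive. Fix $\mathbf d$, and let $X_0$ be the set of all other inputs. In layer $t$ we seek a channel $\gamma_t$ that is active on $\mathbf d$ and inactive on at least a quarter of $X_{t-1}$. We take the first such channel, and let $X_t$ be the part of $X_{t-1}$ on which it is active.

Condition on the earlier layers, and assume the separation from step 2 holds at layer $t-1$. Let $w$ be a row of $W^{(t)}$, rescaled to be standard Gaussian, and let $u=\hat\psi_{t-1}(\mathbf d)$. The event $0<\langle w,u\rangle<\delta/10$ has probability at least $\delta/30$. Condition on it.

For $\mathbf d'\in X_{t-1}$, the vector $v=\hat\psi_{t-1}(\mathbf d')$ makes an angle $\alpha\le\pi/2$ with $u$, because both are nonnegative. Hence $\sin\alpha\ge\delta/\sqrt2$. We have
$$\langle w,v\rangle=\langle w,u\rangle\cos\alpha+\zeta\sin\alpha,$$
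where $\zeta$ is standard Gaussian and independent of $\langle w,u\rangle$. This is negative whenever $\zeta<-\sqrt2/10$, which has probability above $0.4$.

If $X_{t-1}$ is nonempty, its inactive fraction thus has conditional mean at least $0.4$, and is at least $1/4$ with conditional probability at least $1/5$. If $X_{t-1}$ is empty, any channel active on $\mathbf d$ will do. In either case, each of the $r$ independent rows succeeds with probability at least $\delta/150$.

A union bound over $\mathbf d$ and $t$ adds at most $TM^Ne^{-r\delta/150}$ to the failure probability. On success, $|X_T|\le M^N(3/4)^T<1$. So $\mathbf d$ is the only input on which all of $\gamma_1,\dots,\gamma_T$ are active.

*Step 4: independence.* Expanding the additional layers gives
$$\mathcal A_{\mathbf d}=\sum_{\gamma_0,\dots,\gamma_T}\psi_0(\mathbf d)_{\gamma_0}\ \mathbb 1[\gamma_1,\dots,\gamma_T\text{ active on }\mathbf d]\ \ a_{\gamma_T}\prod_{t=1}^TW^{(t)}_{\gamma_t\gamma_{t-1}}.$$
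Almost surely, the entries of $a,W^{(1)},\dots,W^{(T)}$ are algebraically independent over the countable field generated by the coordinates of the vectors $\psi_0(\mathbf d)$. Different sequences $\gamma_0,\dots,\gamma_T$ give different monomials. Hence in any rational relation $\sum_{\mathbf d}q_{\mathbf d}\mathcal A_{\mathbf d}=0$, the coefficient of every monomial vanishes.

Take the private path of $\mathbf d$ and any $\gamma_0$ with $\psi_0(\mathbf d)_{\gamma_0}\ne0$. The corresponding coefficient is $q_{\mathbf d}\psi_0(\mathbf d)_{\gamma_0}$, so $q_{\mathbf d}=0$. The outputs are therefore independent over $\mathbb Q$, and claims 1 and 2 give the bounds on $Z(\mathcal A)$. ∎

**Lemma 1.** *Let $u,v$ be unit vectors at distance $\delta\in(0,\sqrt2]$, and let $W$ have $r$ rows of independent $\mathcal N(0,2/r)$ entries. Put $U=(Wu)_+$ and $V=(Wv)_+$. For $\varepsilon\in(0,1)$, except with probability $Ce^{-c\varepsilon^2r}$, both vectors are nonzero and*
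$$\|\hat U-\hat V\|\ge(1-\varepsilon)\frac{\delta}{1+\delta}.$$

*Proof.* The angle $\alpha$ between $u$ and $v$ satisfies $\alpha\le\pi\delta/(2\sqrt2)$, and $\sin\alpha-\alpha\cos\alpha\le\alpha^3/3$. By eq. 3,
$$\mu^2:=\mathbb E\|U-V\|^2=\delta^2-\tfrac2\pi(\sin\alpha-\alpha\cos\alpha)\ge\delta^2(1-0.3\delta)\ge\frac{\delta^2}{(1+\delta)^2}.$$
In particular $\delta^2\le9\mu^2$.

Consider the four quantities
$$\|U\|^2,\qquad\|V\|^2,\qquad\|U-V\|^2/\delta^2,\qquad(\|U\|^2-\|V\|^2)/\delta.$$
Their means are $1$, $1$, $\mu^2/\delta^2$ and $0$. Since $x\mapsto x_+$ is 1-Lipschitz, each is an average of $r$ independent variables of sub-exponential norm $O(1)$. With the stated probability, all four are within $\eta=\varepsilon/19$ of their means.

In that case $\|U\|+\|V\|\ge1$, so $\big|\|U\|-\|V\|\big|\le\eta\delta$. Therefore
$$\|\hat U-\hat V\|^2=\frac{\|U-V\|^2-(\|U\|-\|V\|)^2}{\|U\|\|V\|}\ge\frac{\mu^2-2\eta\delta^2}{1+\eta}\ge(1-\varepsilon)\mu^2.\qquad∎$$

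## 5 Discussion

On the template grid, the largest cost of a shallow rectifier realization is $\Theta(M^{N-1}/N)$, about the square of what matricization rank can certify. Almost every deep arithmetic circuit has this cost. So, with high probability, does a sufficiently wide Gaussian rectifier network with the additional layers of claim 6. Because of those layers, claim 6 does not address the incidence conjecture of [1] for the $L$-layer network.

For the $L$-layer rectifier network with fixed $M$ and polynomial width, the largest cost lies between $M^{N/2}N^{\Omega(\log N)}$ and $89M^{N-1}/N$. Eq. 5 shows that dimension over $\mathbb Q$ cannot raise the lower end by an exponential factor. Closing this gap remains open, as does extending claim 5 to arbitrary real weights.
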